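# Statistical Mechanics of the Solution Manifold of Deep Linear Neural Networks: The Geometric Kernel Renormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-parameterized network fits its training data on a whole manifold of weights, and its ability to generalize is often attributed to the typical point of this manifold. Statistical mechanics reaches the manifold through the zero-temperature limit of a Gibbs distribution. That limit favors flat solutions, through the determinant of the neural tangent kernel. In this work we ask what remains of the theory of Deep Linear Neural Networks (DLNNs) when solutions are instead weighted by surface area, with the same $L_2$ regularization. We solve this problem rigorously for any depth and any linearly independent inputs, with widths proportional to the number of examples. The kernel renormalization becomes layer dependent, and new order parameters describe how the layers share the training constraints. Three known properties of DLNNs turn out to depend on the flatness bias. Without it, the error of narrow networks diverges as the regularization is removed, with an exponent set by the corners of a convex polygon drawn from the widths. The error can be non-monotonic in width: for $L$ hidden layers, $P$ examples and weak regularization, the optimal width is $P(1-1/\sqrt{L+1})$. Finally, the self-tuned phase at large depth splits into three phases, with bounded, linear and exponential growth of the error.

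## I. Introduction

Deep networks usually have many more weights than training examples, so the data leave a large set of solutions. Describing a typical solution has been a goal of the statistical mechanics of learning since Gardner [1]. Recent studies suggest that randomly chosen solutions already generalize well [2–4].

For DLNNs, Li and Sompolinsky [5] solved the Gibbs distribution of the weights by the Back-Propagating Kernel Renormalization (BPKR), with the number of examples $P$ proportional to the width $N$. Their zero-temperature solution depends on the load $\alpha=P/N$ and on the weight noise $\sigma$, and it has three notable properties. In narrow networks, $\alpha>1$, the generalization error stays finite as $\sigma\to\infty$, when the regularization disappears. The error is monotonic in the width. It also stays finite at infinite depth whenever $\sigma^2(1-\alpha)<1$. Later work obtained exact finite-size formulas for the same distribution [6–8] and small-ball asymptotics for its prior [9].

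In regression, however, the solutions form a manifold of zero Lebesgue measure, and the meaning of a typical solution involves a choice. The Gibbs limit weights each piece of the manifold by the thickness of the low-error region around it. The other natural choice weights each piece by its area. The two agree for a single-layer linear network, whose solutions are all equally flat. This raises the question of which predictions of the BPKR belong to the solution manifold itself, and which come from a preference for flat solutions.

In this work we answer this question by solving the area measure exactly. We call the resulting equations the Geometric Kernel Renormalization (GKR). The method covers a one-parameter family of measures that contains both choices.

The Jacobian factor separating the two measures is classical in the theory of constrained molecules [10,11]. It also appears as the sharpness term in the interpolating information criterion of Hodgkinson et al. [12], where it is evaluated at a single solution. Yoshida et al. [4] sample from the area measure and use dimension counting to bound the number of examples that force zero error. Menon and Yu [13] compute the volume of the balanced factorizations of a given end-to-end matrix. To our knowledge, the area measure on the full solution manifold of a deep network has not been solved before.

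In Section II we derive the GKR. In Section III we apply it to the dependence of generalization on noise, width and depth. Section IV treats other metrics on weight space and gives an exact sum rule for ReLU networks. Proofs are in the Appendices.

## II. The Geometric Kernel Renormalization for DLNNs

### A. Statistical mechanics on the solution manifold

We consider a linear network with $L\ge1$ hidden layers of widths $N_1,\dots,N_L$ and input $x_0=x\in\mathbb R^{N_0}$,

$$x_l=\frac{W_lx_{l-1}}{\sqrt{N_{l-1}}},\qquad f(x)=\frac{a^\top x_L}{\sqrt{N_L}}.\tag{1}$$

The weights are $\Theta=(W_1,\dots,W_{L+1})\in\mathbb R^D$, with $W_{L+1}=a^\top$. The $N_l\times P$ matrix $X_l$ holds the responses of layer $l$ to the training inputs, and $K_l=\sigma^2X_l^\top X_l/N_l$ is its kernel. We assume that $K_0$ is invertible and that the label vector $Y$ is nonzero. As in [5], the data enter through the mean squared readout $r_0$:

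$$r_0=\frac1PY^\top K_0^{-1}Y,\qquad R=\sigma^2r_0,\qquad \rho=\frac{R}{\sigma^{2(L+1)}}.\tag{2}$$

The quantity $R$ does not depend on $\sigma$.

Define back-propagated readout vectors by $b_L=a$ and $b_{l-1}=W_l^\top b_l/\sqrt{N_l}$, so that $f=b_l^\top x_l/\sqrt{N_l}$ for every $l$. Put $q_l=|b_l|^2/N_l$ and $q_{L+1}=1$. The gain of hidden layer $l$ is $u_l=q_l/q_{l+1}$. We write

$$u_l=\sigma^2v_l=\sigma^2e^{\theta_l},\qquad U=\prod_{l=1}^Lu_l,\qquad V=\prod_{l=1}^Lv_l.$$

Let $J$ be the $P\times D$ Jacobian of the training outputs. The neural tangent kernel is

$$G=JJ^\top=\sum_{l=0}^LG_l,\qquad G_l=\sigma^{-2}q_{l+1}K_l,\tag{3}$$

where $G_l$ is the contribution of $W_{l+1}$. On the set $\mathcal M$ of weights with zero training error we have $q_1>0$, so $G$ is invertible. Hence $\mathcal M$ is a smooth manifold of dimension $D-P$. With $d\mathcal A$ its Euclidean area element, define for real $\gamma$

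$$d\mu_\gamma=\frac1{Z_\gamma}\,\frac{e^{-|\Theta|^2/2\sigma^2}}{(2\pi\sigma^2)^{(D-P)/2}}\left[\frac{\det G}{\det(\sigma^{2L-2}K_0)}\right]^{(\gamma-1)/2}d\mathcal A.\tag{4}$$

The measure $\mu_0$ is the zero-temperature Gibbs distribution of [5] (Appendix A). The measure $\mu_1$ is the **area measure**. It is the equilibrium of Langevin dynamics confined to $\mathcal M$ by orthogonal projection [11]. Its partition function $Z_1$ is the Gaussian area of $\mathcal M$, normalized so that a linear subspace has area one.

**Thermodynamic limit:** We let $P\to\infty$ at fixed $L$ and $\sigma$, with $P/N_l\to\alpha_l\in(0,\infty)$. We assume that $R$ has a positive finite limit, also denoted $R$. All limits in noise, width and depth are taken afterwards.

### B. The Geometric Kernel Renormalization

The new difficulty is that $\det G$ couples the kernels of all layers. Up to a constant, $\det G=U^P\det M_0$, where $M_0$ is produced by the backward recursion

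$$M_L=I,\qquad M_{l-1}=I+\frac{W_l^\top M_lW_l}{N_lu_l},\tag{5}$$

with $W_1$ restricted to the span of the training inputs. Averaging the determinant layer by layer gives a sum over all ways of dividing the $P$ constraints among the $L+1$ weight matrices.

Let $\pi_l$ be the fraction assigned to $W_{l+1}$. Then $\kappa_l=\pi_l+\dots+\pi_L$ is the fraction passed on through layer $l$. A layer can pass at most $N_l$ constraints, so $\kappa$ lies in

$$\mathcal K=\{1=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_{L+1}=0,\quad \alpha_l\kappa_l\le1\ \text{ for }1\le l\le L\}.$$

With the entropy $H(\kappa)=-\sum_{l=0}^L\pi_l\log\pi_l$, define

$$\Psi(\theta)=\max_{\kappa\in\mathcal K}\Big\{H(\kappa)+\sum_{l=1}^L\Big[\int_0^{\kappa_l}\log(1-\alpha_lt)\,dt-\kappa_l\theta_l\Big]\Big\},\tag{6}$$

$$S_\gamma(\theta)=\sum_{l=1}^L\Big[\frac{1+\theta_l-e^{\theta_l}}{\alpha_l}-(1-\gamma)\theta_l\Big]-\rho\,e^{-\sum_l\theta_l}+\gamma\Psi(\theta).\tag{7}$$

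**Result 1.** *For every real $\gamma$, $\frac2P\log Z_\gamma\to\max S_\gamma$, and $\theta$ concentrates under $\mu_\gamma$ on the maximizers of $S_\gamma$. Each maximizer satisfies, with $\kappa$ in the interior of $\mathcal K$,*

$$v_l=1+\alpha_l(s-1+\gamma-\gamma\kappa_l),\qquad \frac{\pi_l}{\pi_{l-1}}=\frac{1-\alpha_l\kappa_l}{v_l},\qquad s=\frac\rho V.\tag{8}$$

*For $\gamma=1$ these equations have exactly one solution with $s>0$ and $\kappa$ interior. In this case*

$$\sigma^2\langle U\rangle\to\mathcal V\equiv\frac Rs,\qquad \hat\pi_l\equiv\frac1P\operatorname{Tr}(G^{-1}G_l)\to\pi_l\ \text{ in probability}.\tag{9}$$

For other $\gamma$ we define $\mathcal V=R/s$ at any maximizer. The limit points of $\sigma^2\langle U\rangle$ lie between the extreme values of $\mathcal V$ so defined.

**Interpretation of order parameters:** The projector onto the normal space of $\mathcal M$ is $J^\top G^{-1}J$. Its trace over the coordinates of $W_{l+1}$ is $P\hat\pi_l$. Thus $\pi_l$ is the share of the $P$ constrained directions that lies in that layer, and it can be measured on a single network.

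**Comparison with the BPKR:** For $\gamma=0$ and equal widths, all gains equal the factor $u_0$ of [5], and Eq. (8) reduces to the BPKR equation $1-\sigma^{-2}u_0=\alpha(1-u_0^{-L}r_0)$. Every layer then feels the full load $\alpha$. Under the area measure, layer $l$ feels the load $\alpha_l\kappa_l$, which is always below one.

### C. Predictor statistics

Let $x_\perp$ be the component of a test input orthogonal to the training inputs, and let $k_0(x)=\sigma^2X_0^\top x/N_0$. For every $\gamma$ and every finite size (Appendix A),

$$\langle f(x)\rangle=k_0^\top(x)K_0^{-1}Y,\qquad \langle(\delta f(x))^2\rangle=\sigma^2\langle U\rangle\,\frac{|x_\perp|^2}{N_0}.\tag{10}$$

The bias does not depend on $\gamma$, on $\sigma$ or on the architecture. These affect the generalization error only through the variance amplitude $\mathcal V$. We summarize the solution in the variables of [5].

> **GKR for the area measure.** The gains $u_l$ and the shares $\pi_l=\kappa_l-\kappa_{l+1}$, with $\kappa_0=1$ and $\kappa_{L+1}=0$, obey
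>
> $$1-\sigma^{-2}u_l=\alpha_l\Big(\kappa_l-\frac{r_0}{u_1\cdots u_L}\Big),\qquad \frac{\pi_l}{\pi_{l-1}}=\frac{\sigma^2(1-\alpha_l\kappa_l)}{u_l}.$$
>
> The variance amplitude is $\mathcal V=\sigma^2u_1\cdots u_L$.

The area measure always has a strictly larger $\mathcal V$ than the Gibbs distribution. Otherwise its $s$ would be at least as large. Since $\kappa_l<1$, Eq. (8) would then make every $v_l$ strictly larger, a contradiction. In particular, the solutions described by the BPKR occupy an exponentially small fraction of the Gaussian area of $\mathcal M$.

## III. Generalization

### A. Dependence of generalization on noise

We first ask how much flatness bias a narrow network needs in order to keep a finite error without regularization. Write $\alpha_{\max}=\max_l\alpha_l$.

**Result 2.** *As $\sigma\to\infty$, for any choice of maximizers,*

$$\mathcal V\to\frac{\alpha_{\max}R}{(1-\gamma)(\alpha_{\max}-1)}\qquad\text{if }\gamma<1\text{ and }\alpha_{\max}>1,\tag{11}$$

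*and $\mathcal V\to\infty$ in all other cases.*

At $\gamma=0$ this is the saturation found in [5]. It survives every partial removal of the flatness bias and disappears exactly at the area measure.

At $\gamma=1$ the rate of divergence depends on the whole architecture. Plot the points

$$(0,1),\quad(1,1/\alpha_1),\quad\dots,\quad(L,1/\alpha_L),\quad(L+1,0),$$

and let $\kappa^*$ be the lower boundary of their convex hull. We call it the *Newton polygon* of the network. Let $j$ be the number of hidden layers at corners of the polygon, and $j'$ the number that lie on it without being corners.

**Result 3.** *For the area measure, as $\sigma\to\infty$, we have $\kappa\to\kappa^*$ and*

$$\mathcal V\asymp\sigma^{\,2(L+1)/(1+j+j'/2)},\qquad \lim_{P\to\infty}\frac2P\log Z_1\to H(\kappa^*).\tag{12}$$

Here $\asymp$ means that the ratio stays between positive constants.

The exponent keeps its infinite-width value $2(L+1)$ exactly when $1/\alpha_l>1-l/(L+1)$ in every layer. The weight matrices then share the constraints equally, and $v_l\to1-\alpha_l(1-l/(L+1))$. To exponential order the area is $(L+1)^{P/2}$, the square root of the Bézout number of $P$ equations of degree $L+1$.

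Each corner is a bottleneck that lowers the exponent. A strictly convex funnel attains the minimum value $2$. For equal widths the first corner appears above

$$\alpha_c=1+\frac1L.$$

The exponent is $2(L+1)$ below $\alpha_c$, $4(L+1)/3$ at $\alpha_c$, and $L+1$ above it.

### B. Dependence of generalization on width

For the rest of Section III we take $\gamma=1$ and $\alpha_l=\alpha$.

**Result 4.** *If $\sigma^{2(L+1)}>2R$, then $\mathcal V$ is non-monotonic in the width and attains its minimum at some $\alpha\in(0,\infty)$. For fixed $\alpha>\alpha_c$ and $\sigma\to\infty$,*

$$\mathcal V\sim\sigma^{L+1}\sqrt{R\,C(\alpha)},\qquad C(\alpha)=\frac{L!}{L^L}\,\frac{\alpha(\alpha-1)}{\alpha-\alpha_c}.\tag{13}$$

*In the same limit every optimal width satisfies*

$$\frac{N_{\rm opt}}P\to1-\frac1{\sqrt{L+1}}.\tag{14}$$

The limiting optimal width does not depend on the data. In the same range of $\sigma$, the Gibbs error decreases monotonically as the network is made narrower [5].

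### C. Dependence of generalization on depth

Let $w_0=\max(1-\alpha,0)$, and define

$$\sigma_c^2=\begin{cases}e\,(1-\alpha)^{(1-\alpha)/\alpha},&\alpha<1,\\ e,&\alpha\ge1.\end{cases}$$

**Result 5.** *Let $L\to\infty$ at fixed $\alpha$, $\sigma$ and $R$.*

1. *If $\sigma<1$, then $\mathcal V\to\alpha R\sigma^2/(1-\sigma^2)$.*
2. *If $1<\sigma<\sigma_c$, then $\mathcal V/L\to\alpha R/\lambda$, where $\lambda$ is the unique root in $\big(0,(1-w_0)/\log\sigma^2\big)$ of*
$$\int_{w_0}^1\frac{\log(\sigma^2w)\,dw}{1-w_0-\lambda\log(\sigma^2w)}=0.\tag{15}$$
3. *If $\sigma>\sigma_c$, then $L^{-1}\log\mathcal V$ tends to $\log(\sigma^2/\sigma_c^2)$ for $\alpha\le1$, and to half of this value for $\alpha>1$.*

All three phases occur inside the region $\sigma^2(1-\alpha)<1$, where the Gibbs amplitude has the finite limit $\alpha R\sigma^2/(1-\sigma^2(1-\alpha))$ [5]. The geometry of the solutions therefore accounts for self-tuning when $\sigma<1$. For $\sigma>1$, removing the flatness bias destroys it.

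## IV. Extensions

### A. Layer-dependent metrics

Area depends on the metric. We have used the one that defines the regularizer and the Langevin noise in [5]. A learning rate $\eta_l>0$ for $W_{l+1}$ corresponds to the metric $\sum_l|dW_{l+1}|^2/\eta_l$, and replaces $G_l$ by $\eta_lG_l$.

Result 1 then holds with $\Psi(\theta)$ replaced by $\Psi(\theta')+\log\eta_0$, where $\theta'_l=\theta_l-\log(\eta_l/\eta_{l-1})$. In Eq. (8), only the ratio $\pi_l/\pi_{l-1}$ changes, by the factor $\eta_l/\eta_{l-1}$ (Appendix A). At $\gamma=1$ we still have $v_l>\alpha_ls$. Combining this with $s=\rho/V$ gives

$$\mathcal V>\sigma^2\big(R^L\alpha_1\cdots\alpha_L\big)^{1/(L+1)}.\tag{16}$$

Hence no choice of layerwise learning rates restores the saturation at large noise.

### B. A sum rule for ReLU networks

The shares $\hat\pi_l$ are also meaningful in nonlinear networks. Apply a ReLU in each hidden layer of Eq. (1), and let $G_l$ again be the contribution of $W_{l+1}$ to $JJ^\top$. Let $\mathcal M$ consist of the solutions near which the training outputs are polynomial in $\Theta$ and at which $G$ is invertible. Assume that it is nonempty, and let $D_l$ be the number of entries of $W_l$.

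**Result 6.** *Under the area measure, at any finite size, the quantity*

$$\sigma^{-2}\langle\operatorname{Tr}W_l^\top W_l\rangle-D_l+P\langle\hat\pi_{l-1}\rangle\tag{17}$$

*is the same for all $l=1,\dots,L+1$.*

Relative to the other layers, a layer thus loses $\sigma^2$ of squared norm for each constraint it carries.

## V. Discussion

**Summary:** We have solved the area measure on the solution manifold of a DLNN. It has the same support, regularizer and mean predictor as the zero-temperature Gibbs distribution, yet a different phase diagram in noise, width and depth. The distinction matters for experiments on random solutions. Drawing Gaussian weights until the training error falls below a small tolerance approximates $\mu_0$, so this procedure already contains the preference for flat solutions.

**Relation to other methods:** Our starting point is the Gaussian scale-mixture representation of linear networks [6–8]. Spectra and log-determinants of tangent kernels with independent random weights were studied in [14,15]. Here the determinant reweights the trained network and acts back on its gains. Determinant concentration plays a similar role in Kac–Rice calculations [16]. The square root of the Bézout number is familiar from the work of Kostlan and of Shub and Smale on random polynomial systems [17]. In our case it appears for fixed data.

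**Extensions of present work:** We have not proved uniqueness of the maximizer for general $\gamma$, and Result 5 leaves out the boundaries $\sigma=1$ and $\sigma=\sigma_c$. With several outputs the $q_l$ become non-commuting matrices, and our determinant formula does not apply. For ReLU networks we have established only the sum rule.

## Appendix A: The Geometric Kernel Renormalization

**Exact representation.** Let all weights be independent $\mathcal N(0,\sigma^2)$ variables, with joint density $\nu$. Given $b_L,\dots,b_l$, the vector $b_{l-1}$ is $\mathcal N(0,\sigma^2q_lI)$. Hence the $v_l$ are independent $\chi^2_{N_l}/N_l$ variables. With $\hat b_l=b_l/|b_l|$, we may write

$$W_l=q_l^{-1/2}\,\hat b_lb_{l-1}^\top+(I-\hat b_l\hat b_l^\top)\tilde W_l,\tag{A1}$$

where the $\tilde W_l$ have independent $\mathcal N(0,\sigma^2)$ entries and are independent of all the $b$'s.

Let $Q=\sigma X_0K_0^{-1/2}/\sqrt{N_0}$, which has orthonormal columns. The vector of training outputs is $F=K_0^{1/2}Q^\top b_0/\sigma$. Given $b_L,\dots,b_1$, it is $\mathcal N(0,UK_0)$. Conditioning on $F=Y$ therefore fixes $Q^\top b_0=\sigma K_0^{-1/2}Y$ and multiplies the density of $v$ by

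$$(2\pi U)^{-P/2}(\det K_0)^{-1/2}e^{-Pr_0/2U}.\tag{A2}$$

All other conditional laws are unchanged. The resulting unnormalized measure is weakly continuous in $Y\neq0$. After normalization it is therefore the zero-temperature Gibbs limit.

By the coarea formula, this measure equals $\nu(\det G)^{-1/2}d\mathcal A$ for almost every $Y$. The latter is also continuous in $Y\ne0$ against continuous test functions of compact support, because $F$ is a submersion on $\{F\neq0\}$. The two measures thus agree for every $Y\neq0$.

The component of $b_0$ orthogonal to the columns of $Q$ is Gaussian with variance $\sigma^2U$ per coordinate, and it does not enter $G$. Since $f(x)=b_0^\top x/\sqrt{N_0}$, Eq. (10) follows for every $\gamma$.

Put $g_1=W_1Q/\sigma$ and $g_l=W_l/\sigma$ for $l\ge2$. Define standard Gaussian matrices $\tilde g_l$ from $\tilde W_l$ in the same way. Set

$$h_l=\frac{g_l}{\sqrt{N_le^{\theta_l}}},\qquad B_l=h_l\cdots h_1,\qquad B_0=I_P,\qquad M(\theta,g)=\sum_{l=0}^LB_l^\top B_l.$$

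This is the matrix $M_0$ of Eq. (5). Equation (3) becomes $G_l=\sigma^{2L-2}VK_0^{1/2}B_l^\top B_lK_0^{1/2}$. Together with Eq. (A2), this gives

$$Z_\gamma=\mathbb E\big[V^{-(1-\gamma)P/2}\,e^{-P\rho/2V}\,(\det M)^{\gamma/2}\big].\tag{A3}$$

Here $v$ has its prior law, and $g$ is given by Eq. (A1) with $Q^\top b_0$ fixed. Each $g_l-\tilde g_l$ has rank at most one. In operator norm,

$$\|g_1\|\le\|\tilde g_1\|+\sqrt{P\rho/V},\qquad \|g_l\|\le\|\tilde g_l\|+\sqrt{N_{l-1}v_{l-1}}\quad(l\ge2).\tag{A4}$$

**Backward integration of the determinant.** Write $(n)_k=n(n-1)\cdots(n-k+1)$. We claim that

$$\mathbb E\det M(\theta,\tilde g)=\sum_{P=k_0\ge\dots\ge k_{L+1}=0}\frac{P!}{\prod_{l=0}^L(k_l-k_{l+1})!}\prod_{l=1}^L\frac{(N_l)_{k_l}}{(N_lv_l)^{k_l}}.\tag{A5}$$

Let $e_k(A)$ be the sum of the principal $k\times k$ minors of a symmetric matrix $A$. If $\tilde g$ is standard Gaussian with $n$ columns, then

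$$\mathbb E\,e_k(\tilde g^\top A\tilde g)=(n)_k\,e_k(A).$$

To see this, diagonalize $A$, apply the Cauchy–Binet formula, and use that a $k\times k$ Gaussian determinant has mean square $k!$. Also, for an $n\times n$ matrix $A'$, we have $e_k(I+A')=\sum_{i\le k}\binom{n-i}{k-i}e_i(A')$.

Apply both identities to $M_{l-1}=I+h_l^\top M_lh_l$, built from $\tilde g$. If $n$ is the size of $M_{l-1}$, they give

$$\mathbb E\,e_k(M_{l-1})=(n)_k\sum_{i\le k}\frac{\mathbb E\,e_i(M_l)}{(k-i)!\,(N_lv_l)^i}.$$

Iterating from $e_k(M_L)=(N_L)_k/k!$ down to $e_P(M_0)$ proves Eq. (A5).

The sum has at most $(P+1)^L$ nonnegative terms. Stirling's formula therefore gives, locally uniformly in $\theta$,

$$\log\mathbb E\det M(\theta,\tilde g)=P\Psi(\theta)+o(P).\tag{A6}$$

**Concentration of the determinant.** Fix $C>0$. Let $g_l$ be any random matrices with $\operatorname{rank}(g_l-\tilde g_l)\le1$ and $\|g_l\|\le\|\tilde g_l\|+C\sqrt P$, and put $\Lambda=\log\det M(\theta,g)$. We show that for all $\xi,\Gamma>0$ and real $t$, uniformly in $|\theta|\le C$ as $P\to\infty$,

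$$\Pr\big(|\Lambda-P\Psi(\theta)|>\xi P\big)\le e^{-\Gamma P},\qquad \log\mathbb Ee^{t\Lambda}=tP\Psi(\theta)+o(P).\tag{A7}$$

We use two standard facts [18]. A $c$-Lipschitz function $\phi$ of a standard Gaussian vector obeys $\log\mathbb Ee^{t(\phi-\mathbb E\phi)}\le c^2t^2/2$. An $m\times n$ standard Gaussian matrix has mean norm at most $\sqrt m+\sqrt n$.

It follows that $\omega=\max_l\|\tilde g_l\|/\sqrt P$ satisfies $\Pr(\omega>c_0+y)\le Le^{-Py^2/2}$ for a constant $c_0$. Let $\tilde\Lambda=\log\det M(\theta,\tilde g)$. Since $M\succeq I$, both $\Lambda$ and $\tilde\Lambda$ lie in $[0,C'P\log(2+\omega)]$. By choosing a constant $\omega_0$ large, we can make the contribution of $\{\omega>\omega_0\}$ to the probabilities and moments in question exponentially small, at any prescribed rate.

On the convex set $\{\omega\le\omega_0\}$,

$$|d\tilde\Lambda|=|\operatorname{Tr}M^{-1}dM|\le\sqrt P\,\|dM\|_F\le C''\|d\tilde g\|_F,$$

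with $C''$ independent of $P$. Extend $\tilde\Lambda$ from this set to a $C''$-Lipschitz function $\phi$ on the whole space. Then $\phi$ deviates from its mean by more than $\xi P/2$ with probability at most $e^{-cP^2}$. Moreover $\log\mathbb E[e^\phi;\omega\le\omega_0]=\mathbb E\phi+O(1)$, so Eq. (A6) gives $\mathbb E\phi=P\Psi+o(P)$.

It remains to compare $\Lambda$ with $\tilde\Lambda$. Stack $B_0,\dots,B_L$ into a matrix $\mathcal B$, so that $M=\mathcal B^\top\mathcal B$. Replacing one $g_l$ by $\tilde g_l$ changes $\mathcal B$ by a matrix of rank at most one. All singular values of $\mathcal B$ are at least one, so interlacing gives

$$|\Lambda-\tilde\Lambda|\le L\log\max\big(\|M(\theta,g)\|,\|M(\theta,\tilde g)\|\big).$$

This is $O(1)$ on $\{\omega\le\omega_0\}$. Both statements in Eq. (A7) follow.

**Saddle point.** The prior density of $\theta_l$ is $\exp[\frac{N_l}2(1+\theta_l-e^{\theta_l})]$ times a constant of size $e^{o(P)}$. By Eqs. (A3), (A4) and (A7), the unnormalized density of $\theta$ under $\mu_\gamma$ is $\exp[\frac P2S_\gamma(\theta)+o(P)]$, locally uniformly.

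For all $\theta$, Eq. (A4) gives $0\le\Lambda\le CP[1+|\theta|+\log(2+\omega)]$. The numbers $\theta_1,\dots,\theta_L,-\sum_l\theta_l$ sum to zero, so the largest is at least $|\theta|_\infty/L$. The density is therefore bounded by

$$\exp\big\{P\big[C(1+|\theta|)-c\,e^{|\theta|_\infty/L}\big]\big\}.$$

Laplace's method now gives the limit of $Z_\gamma$, exponential concentration on the maximizers, and uniform integrability of $U$.

The function maximized in Eq. (6) is strictly concave in $\kappa$. Up to linear terms, it is a positive combination of terms $-y\log y$, one for each inequality defining $\mathcal K$. Its inward derivative on the boundary is thus infinite, and the maximizer $\kappa(\theta)$ is unique and interior. Stationarity in $\kappa_l$ is the second relation of Eq. (8). Uniqueness makes $\Psi$ continuously differentiable, with $\nabla\Psi=-\kappa(\theta)$. Then $\nabla S_\gamma=0$ is the first relation.

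**Uniqueness at $\gamma=1$.** Let $S(\theta,\kappa)$ denote $S_1$ before maximization over $\kappa$. Take any solution of Eq. (8), and fix its value of $s$. Put $d_l=1-\alpha_l\kappa_l$ and $y_l=d_l+\alpha_ls$. For all $\theta$ and $\kappa$,

$$\rho e^{-\sum_l\theta_l}\ge s\Big(1+\log\frac\rho s-\sum_l\theta_l\Big),\qquad y_l\theta_l-e^{\theta_l}\le y_l\log y_l-y_l.$$

These inequalities give

$$S(\theta,\kappa)\le\Phi(\kappa)\equiv H(\kappa)+\sum_l\frac{y_l\log y_l-d_l\log d_l}{\alpha_l}-(L+1)s-s\log\frac\rho s.\tag{A8}$$

Equality requires $e^{\theta_l}=y_l$, and it holds at the chosen solution. The function $\Phi$ is strictly concave, because $1/y_l<1/d_l$. Its derivative

$$\partial_{\kappa_l}\Phi=\log(\pi_{l-1}/\pi_l)-\log(y_l/d_l)$$

vanishes at the chosen solution. That solution is therefore the unique global maximizer of $S$, so there can be no other.

**Convergence of the shares.** For fixed $g$, the function $\log\det M(\theta',g)$ is convex in $\theta'$, since by Cauchy–Binet the determinant is a nonnegative combination of exponentials of linear forms. Its $k$-th partial derivative at $\theta'=\theta$ is $-P\sum_{l\ge k}\hat\pi_l$.

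Given $\theta$ in a compact set, apply Eq. (A7) at $\theta$ and at the points obtained by shifting one coordinate by $\pm t$. For large $\Gamma$, the Cauchy–Schwarz inequality shows that the exceptional event remains negligible after weighting by $(\det M)^{\gamma/2}$. Off this event, convexity places $\sum_{l\ge k}\hat\pi_l$ between the two difference quotients of $-\Psi$, up to an error $2\xi/t$. Letting $\xi\to0$ and then $t\to0$ completes the proof of Result 1.

**Other metrics.** With the rates of Section IV A, $M(\theta,g)$ becomes $\eta_0M(\theta',g)$, to which Eq. (A7) applies. The functions $S$ and $\Phi$ both gain the linear term $\sum_l\pi_l\log\eta_l$. The rest of the proof is unchanged.

## Appendix B: Generalization

**Large noise at general $\gamma$ (Result 2).** The limit $\sigma\to\infty$ is the limit $\rho\to0$. Put

$$n_l=1/\alpha_l,\qquad m_l=\min(1,n_1,\dots,n_l),\qquad c_l=(1-\gamma)(1-m_l)-(n_l-m_l).$$

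We must show that $s\to c\equiv(1-\gamma)_+(1-\min_ln_l)_+$. Note that $c_l\le c$. If $c>0$, equality holds at a narrowest layer.

If $s$ were unbounded, Eq. (8) would make $V$ unbounded along the same sequence, contradicting $sV=\rho$. So $s$ and the $v_l$ are bounded. Pass to a subsequence along which $s$, $v$ and $\kappa$ converge.

Suppose that $v_l\to0$. The relation $\pi_lv_l=\pi_{l-1}(1-\alpha_l\kappa_l)$ gives $\kappa_l\to n_l$ or $\pi_{l-1}\to0$. In the second case $\kappa_l$ and $\kappa_{l-1}$ have the same limit, and if $l>1$ the same alternative holds at layer $l-1$. Continuing, $\lim\kappa_l$ is one of $n_l,\dots,n_1,1$. Since $\kappa_l\le m_l$, the limit is $m_l$. Equation (8) then gives $s\to c_l$.

If $\lim s>0$, then $V\to0$, so some $v_l\to0$. Hence $\lim s\le c$, which settles the case $c=0$.

Now let $c>0$. The vector $m$ is the coordinatewise largest point of $\mathcal K$. For $\theta$ bounded above we therefore have $\Psi=-\sum_lm_l\theta_l+O(1)$, and

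$$S_\gamma=-\sum_lc_l\theta_l-\rho e^{-\sum_l\theta_l}+O(1).$$

The trial point with $\theta_l=\log\rho$ at a narrowest layer and zero elsewhere gives $\max S_\gamma\ge-c\log\rho-O(1)$. At a maximizer, $-\log\rho\ge-\sum_l\theta_l-O(1)$, because $s$ is bounded. Consequently

$$\sum_l(c-c_l)(-\theta_l)\le O(1).$$

Since $\max S_\gamma\to\infty$, some $\theta_l\to-\infty$. This layer must have $c_l=c$, and so $s\to c$.

**The Newton polygon (Result 3).** For the rest of this Appendix $\gamma=1$. Equation (8) becomes

$$v_l=\alpha_l(n_l-\kappa_l+s),\qquad \pi_{l-1}-\pi_l=\pi_{l-1}\frac{\alpha_ls}{v_l}.\tag{B1}$$

Thus $\kappa$ is convex in $l$, with $\kappa_l<n_l$. It follows that $\delta=\kappa^*-\kappa\ge0$. Since $v_l>\alpha_ls$, we have $s\to0$ as $\rho\to0$.

Consider a limit point of $\kappa$. Wherever the limit of $\delta_l$ is positive, $v_l$ stays away from zero, so $\pi_{l-1}-\pi_l\to0$. The limit of $\delta$ is therefore convex at every point where it is positive, and it vanishes at both ends. By the maximum principle it is zero. Hence $\kappa\to\kappa^*$. All the limiting shares $\pi_l^*$ are positive, since they are nonincreasing and $\pi_L^*=\kappa_L^*>0$.

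At a layer above the polygon, $v_l$ has a positive limit. At a corner, Eq. (B1) gives

$$\frac{v_l}s\to\frac{\alpha_l\pi^*_{l-1}}{\pi^*_{l-1}-\pi^*_l}.\tag{B2}$$

Finally, consider an edge of the polygon that touches some layers in its interior. Along this edge $\delta$ is concave and is $O(s)$ at both ends. At interior points,

$$2\delta_l-\delta_{l-1}-\delta_{l+1}=\pi_{l-1}-\pi_l\asymp s/v_l.$$

At a touching layer, $v_l=\alpha_l(\delta_l+s)$. The left side is at most $2\delta_l$, so $v_l$ is at least of order $\sqrt s$.

Conversely, let $\bar\delta$ be the maximum of $\delta$ on the edge. Concavity gives $\delta_l\ge\bar\delta/(L+1)$ at interior points. All second differences are then $O(s+s/\bar\delta)$. Summing them gives $\bar\delta=O(s+s/\bar\delta)$, that is, $\bar\delta=O(\sqrt s)$. Hence $v_l\asymp\sqrt s$ at touching layers.

Multiplying over the layers gives $\rho=sV\asymp s^{1+j+j'/2}$, which is the first part of Eq. (12). For the second part, evaluate Eq. (A8) at the solution. There $y_l-d_l\to0$ and $s\log(\rho/s)=s\log V\to0$, so only $H(\kappa^*)$ remains.

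**Width (Result 4).** The amplitude is continuous in $\alpha$, because the maximizer of $S_1$ is unique.

As $\alpha\to0$, we have $V\ge(1-\alpha)^L$, so $s$ is bounded. Equation (8) then gives $v_l\to1$, $s\to\rho$ and $\pi_l\to1/(L+1)$. Thus $\sum_{l=1}^L\kappa_l\to L/2$, and

$$\log V=\alpha L\big(\rho-\tfrac12\big)+o(\alpha).$$

As $\alpha\to\infty$, Eq. (16) gives $V\to\infty$. For $\rho<1/2$ the minimum is therefore attained at an interior point.

For $\alpha>\alpha_c$, the only corner is at $l=1$, with $\pi_0^*=1-1/\alpha$ and $\pi_l^*=1/(\alpha L)$ for $l\ge1$. Then $v_l\to(l-1)/L$ for $l\ge2$. Together with Eq. (B2), this gives $V^2/\rho=V/s\to C(\alpha)$, which is Eq. (13). The unique minimizer of $C$ on $(\alpha_c,\infty)$ is

$$\alpha^*=\alpha_c+\sqrt{\alpha_c(\alpha_c-1)}=\big(1-1/\sqrt{L+1}\big)^{-1}.$$

Now take optimal loads along a sequence $\rho\to0$. Comparison with $\alpha^*$ gives $V/s\le C(\alpha^*)+o(1)$. For every $\alpha$, convexity of $\kappa$ and $\alpha\kappa_1<1$ give $v_l\ge(l-1)/L$ and $\pi_1\ge\kappa_1/L$. Hence, by Eq. (B1),

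$$\frac Vs\ge\frac{L!}{L^L}\,\frac{\alpha}{1-\pi_1/\pi_0},\qquad \frac{\pi_1}{\pi_0}\ge\frac{\kappa_1}{L(1-\kappa_1)}.$$

The optimal loads are thus bounded. Also $V^2=\rho V/s\to0$, so $v_1\to0$ and $\alpha\kappa_1\to1$. The two inequalities now force every limit point $\bar\alpha$ to satisfy $\bar\alpha>\alpha_c$ and $C(\bar\alpha)\le C(\alpha^*)$. Therefore $\bar\alpha=\alpha^*$.

**Depth (Result 5).** Put $\varepsilon=\alpha s$, so that $\mathcal V=\alpha R/\varepsilon$. Extend $v_l=1+\varepsilon-\alpha\kappa_l$ to $0\le l\le L+1$, and let $\Delta_l=v_{l+1}-v_l=\alpha\pi_l$. The GKR reads

$$\Delta_l=\Delta_{l-1}\Big(1-\frac\varepsilon{v_l}\Big),\qquad \varepsilon\prod_{l=1}^Lv_l=\alpha R\,\sigma^{-2(L+1)}.\tag{B3}$$

The sequence $v_l$ is increasing and concave. For $1\le l\le L$ it obeys

$$\varepsilon<v_l<1+\varepsilon,\qquad v_l\ge\frac{l-1}L,\qquad \Delta_l\le\frac1l.$$

The first bound and Eq. (B3) show that $\varepsilon$ is bounded. Taking logarithms,

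$$\log\sigma^2+\frac1L\log(\varepsilon v_1)+I_L\to0,\qquad I_L=\frac1L\sum_{l=2}^L\log v_l.\tag{B4}$$

The second bound lets us compute the limit of $I_L$ by dominated convergence. Pass to a subsequence along which $\varepsilon$ converges and $L\varepsilon\to\lambda\in[0,\infty]$.

*The case $\lambda=\infty$.* Since $\Delta_k\le\Delta_{k-1}/(1+\varepsilon)$,

$$1+\varepsilon-v_l=\sum_{k=l}^L\Delta_k\le\frac{1+\varepsilon}{l\varepsilon}.$$

This tends to zero for $l\ge tL$, for any $t>0$. Thus $I_L-\log(1+\varepsilon)\to0$. The middle term of Eq. (B4) vanishes, so $\varepsilon\to\sigma^{-2}-1$. This case requires $\sigma\le1$.

*The profile for $\lambda<\infty$.* Along a further subsequence, $L\Delta_L\to\beta\ge0$. We may also assume that the linear interpolation of the points $(l/L,v_l)$ converges locally uniformly on $(0,1]$ to a function $w$, with $w(t)\ge t$ and $w(1)=1$. Summing Eq. (B3) gives

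$$L\Delta_l=L\Delta_L+L\varepsilon\sum_{k=l+1}^L\frac{v_k-v_{k-1}}{v_k}.$$

The sum is a Riemann sum, so

$$w'=\beta-\lambda\log w.\tag{B5}$$

The sum is also at most $\log(v_L/v_l)$. Hence $\Delta_l$, and by Eq. (B3) also $\Delta_{l-1}$, is $O(1/L)$ wherever $v_l$ exceeds a fixed positive level. Starting from $v_0=1-\alpha+\varepsilon$, the sequence therefore needs order $L$ steps to reach any level above $w_0$. Since also $v_l\ge w_0$ for $l\geq1$, we obtain $w(0^+)=w_0$.

We must have $\beta>0$, since $\beta=0$ would force $w\equiv1$. Moreover $I_L\to I=\int_0^1\log w\,dt$, and integrating Eq. (B5) gives $\beta=1-w_0+\lambda I$. For the linear profile from $w_0$ to $1$, direct integration gives $I=-\log\sigma_c^2$.

*The case $0<\lambda<\infty$.* The middle term of Eq. (B4) again vanishes, so $I=-\log\sigma^2$. The profile is strictly concave and lies below one on $[0,1)$, so $1<\sigma<\sigma_c$. Equation (B5) becomes

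$$w'=1-w_0-\lambda\log(\sigma^2w).$$

Changing variables in $\int_0^1\log(\sigma^2w)\,dt=0$ gives Eq. (15), and $\beta>0$ gives the stated range of $\lambda$. The left side of Eq. (15) is strictly increasing in $\lambda$ on this range, so the root is unique.

*The case $\lambda=0$.* The profile is linear, and Eq. (B4) gives

$$\frac1L\log(\varepsilon v_1)\to-\log(\sigma^2/\sigma_c^2).$$

This requires $\sigma\ge\sigma_c$. Suppose that $\sigma>\sigma_c$.

If $\alpha\le1$, then $v_0>0$, and concavity gives $v_1\ge1/(L+1)$. So $\varepsilon$ alone carries the exponential rate.

If $\alpha>1$, note that $\varepsilon^2<\varepsilon v_1$ is exponentially small. Since $v_l\ge1/L$ for $l\geq2$, Eq. (B3) gives $\Delta_1\le2\Delta_L\le2/L$ for large $L$. On the other hand, $\Delta_0>\alpha-1$. Hence $\varepsilon/v_1=1-\Delta_1/\Delta_0\to1$, and $\varepsilon$ carries half of the rate.

For $\sigma\notin\{1,\sigma_c\}$, only one of the three cases is possible. All subsequences then give the same limit, which proves Result 5.

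## Appendix C: The Sum Rule

For $k\ne l$, let $T_t$ multiply $W_l$ by $e^t$ and $W_k$ by $e^{-t}$. By positive homogeneity of the ReLU, $T_t$ preserves the network function and maps $\mathcal M$ onto itself. Let $\mathcal J_t$ be its Jacobian along $\mathcal M$. Then

$$\int_{\mathcal M}e^{-|T_t\Theta|^2/2\sigma^2}\,\mathcal J_t\,d\mathcal A$$

does not depend on $t$.

The set $\mathcal M$ is semialgebraic, so its area inside a ball of radius $r$ is $O(r^{D-P})$ [19]. The Jacobian and its $t$-derivative are bounded for $|t|\le1$. We may therefore differentiate under the integral.

At $t=0$, the derivative of $\mathcal J_t$ is the trace of the generator of $T_t$ against the tangent projector $I-J^\top G^{-1}J$. This trace is

$$(D_l-P\hat\pi_{l-1})-(D_k-P\hat\pi_{k-1}).$$

The derivative of the exponent is $-\sigma^{-2}(\operatorname{Tr}W_l^\top W_l-\operatorname{Tr}W_k^\top W_k)$. The sum of these two terms has mean zero, which is Result 6.

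## References

[1] E. Gardner, The space of interactions in neural network models, J. Phys. A **21**, 257 (1988).

[2] P. Chiang et al., Loss landscapes are all you need, ICLR (2023).

[3] G. Buzaglo et al., How uniform random weights induce non-uniform bias, arXiv:2402.06323.

[4] N. Yoshida, I. Ishikawa and M. Imaizumi, Zero generalization error theorem for random interpolators via algebraic geometry, arXiv:2512.06347.

[5] Q. Li and H. Sompolinsky, Statistical mechanics of deep linear neural networks: The back-propagating kernel renormalization, Phys. Rev. X **11**, 031059 (2021); arXiv:2012.04030.

[6] J. A. Zavatone-Veth and C. Pehlevan, Depth induces scale-averaging in overparameterized linear Bayesian neural networks, Asilomar Conference (2021).

[7] B. Hanin and A. Zlokapa, Bayesian interpolation with deep linear networks, PNAS **120** (2023).

[8] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo, Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers, arXiv:2406.03260.

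[9] J. Tian, Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian, arXiv:2611.22414.

[10] M. Fixman, Classical statistical mechanics of constraints, PNAS **71**, 3050 (1974).

[11] T. Lelièvre, M. Rousset and G. Stoltz, *Free Energy Computations* (Imperial College Press, 2010), Ch. 3.

[12] L. Hodgkinson, C. van der Heide, R. Salomone, F. Roosta and M. W. Mahoney, The interpolating information criterion for overparameterized models, arXiv:2307.07785.

[13] G. Menon and T. Yu, An entropy formula for the deep linear network, arXiv:2509.09088.

[14] Z. Fan and Z. Wang, Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks, NeurIPS (2020).

[15] J. Wilson, C. van der Heide, L. Hodgkinson and F. Roosta, Is the last layer sufficient for uncertainty quantification?, arXiv:2605.30741.

[16] G. Ben Arous, P. Bourgade and B. McKenna, Exponential growth of random determinants beyond invariance, Probab. Math. Phys. **3**, 731 (2022).

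[17] E. Kostlan, On the distribution of roots of random polynomials, in *From Topology to Computation* (Springer, 1993); M. Shub and S. Smale, Complexity of Bézout's theorem II, in *Computational Algebraic Geometry* (Birkhäuser, 1993).

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Ch. 5; R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Ch. 7.

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis* (Springer, 2004), Ch. 5.
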